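# Spurious Local Maxima in Likelihood-based Dimension Folding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Likelihood-based dimension folding (FLAD) reduces a tensor predictor by maximizing a non-convex function over Kronecker product subspaces. Its normal model imposes no structure on the pooled within-class covariance. We ask for which covariances the population objective, at the true dimensions, has no local maximum other than the global one. When every mode has size at least three, we prove that this holds for all models with a given pooled covariance if and only if that covariance is separable. For every non-separable covariance, and almost every true subspace of dimension two in a suitable pair of modes and one in the others, sufficiently strong signals of full rank create a spurious maximum. We also construct two-class models with weak signals and covariances arbitrarily close to the identity whose number of local maxima is exponential in the folded dimension. Finally, under the same size condition, separability is necessary and sufficient for underfitted FLAD always to have a population maximizer inside the true subspace.

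**Key Words:** Dimension folding, Local maximum, Non-convex optimization, Separable covariance, Tensor.

## 1 Introduction

Dimension folding (Li, Kim & Altman 2010) reduces each mode of a tensor predictor without losing information about a response. Several model-based methods for this purpose assume that the covariance is *separable*, that is, a Kronecker product with one factor for each mode (Ding & Cook 2014, Kapla & Bura 2025). Wang, Zhang & Li (2022) avoided this assumption. Their method, FLAD, restricts the likelihood acquired directions of Cook & Forzani (2009, LAD) to Kronecker product subspaces and leaves the pooled covariance unrestricted. It is computed by alternating local optimization from several starting values, whereas its theory concerns the global maximizer. It is therefore natural to ask whether the freedom in the covariance has a price in the form of spurious local maxima.

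Earlier work on low-rank problems suggests that a moderate departure from separability should be harmless. Weighted matrix approximation reduces to a singular value decomposition when the weight is separable (Manton, Mahony & Hua 2003), and can have local minima for other weights (Srebro & Jaakkola 2003). For recovering an exactly low-rank matrix, however, there are no spurious minima whenever the weight is close enough to an isometry (Bhojanapalli, Neyshabur & Srebro 2016, Ge, Jin & Zheng 2017). Sharp thresholds of this kind are known (Zhang, Sojoudi & Lavaei 2019). For tensors, Frandsen & Ge (2022) proved that exact Tucker decomposition with unweighted least squares has no spurious minima, although it has saddle points of high order.

In this article, we show that FLAD has no such tolerance. Suppose that every mode has size at least three, and consider the population objective under the normal model. The absence of spurious maxima at the true dimensions, for all models with a given pooled covariance, is equivalent to separability of that covariance. Thus one obtains an exact description of the admissible covariances in place of a sufficient bound on a condition number. The sufficiency proof uses the data processing inequality along principal angles. Necessity rests on a signed product of canonical correlations, which is nonnegative under separability. We prove that every non-separable covariance makes it negative somewhere, and that a strong signal turns the negative region into a trap. To our knowledge, neither the question nor this characterization has appeared before.

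### 1.1 Notation and organization

We identify a tensor with its vectorization in $V=V_1\otimes\cdots\otimes V_M$, where $V_m=\mathbb R^{p_m}$ and $p=\prod_m p_m$. The order of the factors is immaterial as long as it is used consistently. A subscript $-m$ denotes the product over all modes except $m$. A *product tensor* has the form $x_1\otimes\cdots\otimes x_M$. A *Kronecker subspace* of dimensions $(r_1,\dots,r_M)$ has the form $\mathcal W=\bigotimes_m\mathcal U_m$ with $\dim\mathcal U_m=r_m$. These subspaces form a product of Grassmann manifolds, and "almost every" subspace refers to its invariant measure. We write $\mathbf A\preceq\mathbf B$ if $\mathbf B-\mathbf A$ is positive semi-definite.

Section 2 introduces the objective function and treats separable covariances. Section 3 treats non-separable covariances and gives the characterization. Section 4 is a short discussion. All proofs are in the Supplementary Materials, which follow the references.

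## 2 The FLAD objective function

### 2.1 Model and population objective

Let $\Pr(Y=k)=\pi_k>0$ and
$$
\mathbf X\mid(Y=k)\sim N(\boldsymbol\mu_k,\boldsymbol\Sigma_k),\qquad k=1,\dots,K, \tag{1}
$$
where the $\boldsymbol\Sigma_k$ are positive definite and the classes are not all identical. Let $\boldsymbol\mu=\sum_k\pi_k\boldsymbol\mu_k$, let $\boldsymbol\Sigma=\sum_k\pi_k\boldsymbol\Sigma_k$ be the pooled covariance, and let $\boldsymbol\Sigma_{\mathbf X}=\mathrm{cov}(\mathbf X)$.

Let $\boldsymbol\Sigma_0$ be any one of $\boldsymbol\Sigma,\boldsymbol\Sigma_1,\dots,\boldsymbol\Sigma_K$. A subspace $\mathcal S$ is a dimension reduction subspace if and only if
$$
\boldsymbol\mu_k-\boldsymbol\mu\in\boldsymbol\Sigma_0\mathcal S\quad\text{and}\quad \mathrm{span}(\boldsymbol\Sigma_k-\boldsymbol\Sigma_0)\subseteq\boldsymbol\Sigma_0\mathcal S\quad\text{for all }k. \tag{2}
$$
For $\boldsymbol\Sigma_0=\boldsymbol\Sigma$ this is due to Cook & Forzani (2009). The choice of $\boldsymbol\Sigma_0$ does not matter, because (2) forces $\boldsymbol\Sigma_k\mathcal S=\boldsymbol\Sigma\mathcal S$ for all $k$.

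The smallest subspace satisfying (2) is the central subspace $\mathcal S_{Y|\mathbf X}$. The smallest Kronecker subspace containing it is the dimension folding subspace $\mathcal T_{Y|\mathbf X}=\bigotimes_m\mathcal T_m$. We call $d_m=\dim\mathcal T_m$ the *true dimensions* and put $d=\prod_m d_m$.

For a subspace $\mathcal W$ with basis matrix $\mathbf G$, the population FLAD objective is
$$
\mathrm F(\mathcal W)=\frac12\log|\mathbf G^T\boldsymbol\Sigma_{\mathbf X}\mathbf G|-\frac12\sum_{k=1}^K\pi_k\log|\mathbf G^T\boldsymbol\Sigma_k\mathbf G|. \tag{3}
$$
It is maximized over Kronecker subspaces of given *working dimensions* $(r_1,\dots,r_M)$. A local maximizer is *spurious* if it is not a global maximizer. The sample objective replaces the moments and class probabilities in (3) by their sample versions.

Let $\mathbf G$ and $\boldsymbol\Gamma$ be $\boldsymbol\Sigma_0$-orthonormal bases of $\mathcal W$ and $\mathcal T_{Y|\mathbf X}$, with $\boldsymbol\Gamma$ fixed, and let $\mathbf C_{\mathcal W}=\mathbf G^T\boldsymbol\Sigma_0\boldsymbol\Gamma$. The singular values of $\mathbf C_{\mathcal W}$ are the canonical correlations between the two reductions under $\boldsymbol\Sigma_0$.

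**Proposition 1.** *Under model (1), the following statements hold.*

*(a) $\mathrm F(\mathcal W)\le \mathrm F(V)$, with equality if and only if $\mathcal W\supseteq\mathcal S_{Y|\mathbf X}$.*

*(b) If $\mathbf C_{\mathcal W}^T\mathbf C_{\mathcal W}\preceq\mathbf C_{\mathcal W'}^T\mathbf C_{\mathcal W'}$, then $\mathrm F(\mathcal W)\le\mathrm F(\mathcal W')$.*

Part (a) is the familiar population property of LAD. It shows that $\mathcal T_{Y|\mathbf X}$ is the unique global maximizer at the true dimensions.

### 2.2 Separable covariance

**Proposition 2.** *Under model (1), suppose that at least one of $\boldsymbol\Sigma,\boldsymbol\Sigma_1,\dots,\boldsymbol\Sigma_K$ is separable.*

*(a) If $r_m\ge d_m$ for all $m$, then every local maximizer of $\mathrm F$ is global and contains $\mathcal T_{Y|\mathbf X}$.*

*(b) If $r_m\le d_m$ for all $m$, then some global maximizer is contained in $\mathcal T_{Y|\mathbf X}$.*

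*(c) If $r_m=d_m$ for all $m$, then from almost every starting value, maximizing $\mathrm F$ exactly over each mode once in turn gives $\mathcal T_{Y|\mathbf X}$.*

Part (a) is a likelihood counterpart of the result of Frandsen & Ge (2022), for any order and for signals in both means and covariances. Part (b) has a classical counterpart in unweighted tensor approximation (Hackbusch 2012).

When $M=1$, every covariance is separable. Hence population LAD has no spurious maxima at the true dimension. The spurious maxima found below are caused by folding.

### 2.3 A toy example

Let $\mathbf X$ be a $3\times3$ matrix. Under the pooled covariance, suppose that its entries have unit variance and are uncorrelated, except that
$$
\mathrm{cov}(X_{22},X_{13})=\mathrm{cov}(X_{22},X_{31})=\epsilon .
$$
Let the class information be carried by $X_{11}$ and $X_{22}$, so that the true reduction keeps rows and columns 1 and 2.

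Now consider keeping rows and columns 1 and 3. This retains $X_{11}$ and two weak proxies for $X_{22}$. Turn the third row toward the second by an angle $a$, and the third column toward the second by an angle $b$. The squared multiple correlation of $X_{22}$ with the reduced predictor becomes
$$
2\epsilon^2-\epsilon^2(a^2+b^2)+\text{terms of higher order}.
$$
The direct gain from approaching $X_{22}$ is only of order $a^2b^2$, so the loss of the proxies dominates for every $\epsilon\ne0$. A high-order saddle point, of the kind described by Frandsen & Ge (2022), has become a local maximum. Section 3.2 makes this precise. The example uses a special covariance, and the next section begins with a different mechanism that applies to all non-separable ones.

## 3 Non-separable covariance

### 3.1 Strong signals

Suppose that at least two of $d_1,\dots,d_M$ are even. Let $\mathcal W$ and $\mathcal T$ be Kronecker subspaces of these dimensions, with bases $\mathbf G=\bigotimes_m\mathbf G_m$ and $\boldsymbol\Gamma=\bigotimes_m\boldsymbol\Gamma_m$. Define
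$$
\delta(\mathcal W,\mathcal T)=\frac{\det(\mathbf G^T\boldsymbol\Sigma\boldsymbol\Gamma)}{\{\det(\mathbf G^T\boldsymbol\Sigma\mathbf G)\det(\boldsymbol\Gamma^T\boldsymbol\Sigma\boldsymbol\Gamma)\}^{1/2}} . \tag{4}
$$
Replacing $\mathbf G_m$ by $\mathbf G_m\mathbf R$ multiplies the numerator by $(\det\mathbf R)^{d/d_m}$, and every $d/d_m$ is even. Therefore $\delta$, including its sign, is a continuous function of the two subspaces. Its absolute value is the product of the canonical correlations, and $\delta(\mathcal T,\mathcal T)=1$. If $\boldsymbol\Sigma$ is separable, the numerator is a product of even powers, so $\delta\ge0$.

**Definition 1.** *The subspace $\mathcal T$ is split by $\boldsymbol\Sigma$ if $\delta(\mathcal W,\mathcal T)<0$ for some $\mathcal W$.*

We consider two families of models with $\mathcal T_{Y|\mathbf X}=\mathcal T$. In both, the $\pi_k$ are fixed and $\kappa>0$ is the signal strength.

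- **Model A.** $\boldsymbol\Sigma_k=\boldsymbol\Sigma$ and $\boldsymbol\mu_k=\kappa\boldsymbol\Sigma\boldsymbol\Gamma\boldsymbol\nu_k$, where $\boldsymbol\nu_1,\dots,\boldsymbol\nu_K$ affinely span $\mathbb R^d$.
- **Model B.** $K=2$, $\boldsymbol\mu_1=\boldsymbol\mu_2$, $\boldsymbol\Sigma_1=\boldsymbol\Sigma$ and $\boldsymbol\Sigma_2=\boldsymbol\Sigma+\kappa^2\boldsymbol\Sigma\boldsymbol\Gamma\mathbf N\boldsymbol\Gamma^T\boldsymbol\Sigma$, where $\mathbf N$ is positive definite. Here the given matrix $\boldsymbol\Sigma$ is the covariance of the first class.

**Proposition 3.** *Suppose that $\mathcal T$ is split by $\boldsymbol\Sigma$, and use the true dimensions. In Models A and B, for all sufficiently large $\kappa$, $\mathrm F$ has a spurious local maximizer $\mathcal W_*$ with $\delta(\mathcal W_*,\mathcal T)<0$. Along every path from $\mathcal W_*$ to $\mathcal T$, the objective falls below $\mathrm F(\mathcal W_*)$ by at least $c\log\kappa-O(1)$, where $c=1$ in Model A and $c=\pi_1$ in Model B.*

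*For each such $\kappa$, almost surely, the sample objective has a local maximizer with $\delta<0$ for all sufficiently large sample sizes.*

The next proposition is the main technical result. It shows that splitting is typical.

**Proposition 4.** *(a) Let $M\ge2$ and $p_m\ge3$ for all $m$. If $\boldsymbol\Sigma$ is not separable, then there are two modes such that almost every $\mathcal T$ with dimension two in these modes, and one in the others, is split by $\boldsymbol\Sigma$.*

*(b) Suppose that at least two of the $d_m$ are even, and that $p_m>\max(d_m,d/d_m)$ for some $m$. Then any given $\mathcal T$ of these dimensions is split by Lebesgue almost every positive definite $\boldsymbol\Sigma$.*

Part (a) has no exceptional covariances. Part (b) covers larger dimensions, such as $(d_1,d_2,d_3)=(3,2,2)$ for a $15\times5\times5$ predictor.

### 3.2 Weak signals

Strong signals are not essential for spurious maxima. Let $M\ge2$, $L\ge1$ and $p_m\ge2L+1$. In each mode, take distinct coordinate vectors $e_0,\dots,e_L,f_1,\dots,f_L$. Put $t_j=e_j\otimes\cdots\otimes e_j$ and
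$$
c_j=\sum_{m=1}^M e_0\otimes\cdots\otimes f_j\otimes\cdots\otimes e_0,
$$
where $f_j$ occupies mode $m$ in the $m$-th term. For $0<\epsilon<1/(2\sqrt M)$, let
$$
\boldsymbol\Sigma=\mathbf I+\epsilon\sum_{j=1}^L(t_jc_j^T+c_jt_j^T). \tag{5}
$$
Its eigenvalues are $1$ and $1\pm\epsilon\sqrt M$. Consider two equally likely classes with equal means and covariances
$$
\boldsymbol\Sigma\pm\eta\,\boldsymbol\Sigma\Big(2t_0t_0^T+\sum_{j=1}^Lt_jt_j^T\Big)\boldsymbol\Sigma,\qquad 0<\eta<1/2. \tag{6}
$$
Then $\mathcal T_m=\mathrm{span}(e_0,\dots,e_L)$, so $d_m=L+1$. For $\mathcal I\subseteq\{1,\dots,L\}$, let $\mathcal W_{\mathcal I}$ be the Kronecker subspace whose factors all equal
$$
\mathcal U_{\mathcal I}=\mathrm{span}\big(\{e_0\}\cup\{e_j:j\in\mathcal I\}\cup\{f_j:j\notin\mathcal I\}\big).
$$

**Proposition 5.** *Use the true dimensions in the model (5)–(6).*

*(a) For all sufficiently small $\eta$, $\mathrm F$ has a local maximizer with negative definite Hessian near each of the $2^L$ subspaces $\mathcal W_{\mathcal I}$. As $\eta\to0$, the ratio of its value to the global maximum tends to*
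$$
\frac{4+|\mathcal I|+M^2\epsilon^4(L-|\mathcal I|)}{4+L}.
$$

*(b) Each $\mathcal W_{\mathcal I}$ is a local minimizer, with positive definite Hessian, of the least squares criterion*
$$
4\,\mathrm{dist}^2_{\boldsymbol\Sigma}(t_0,\mathcal W)+\sum_{j=1}^L\mathrm{dist}^2_{\boldsymbol\Sigma}(t_j,\mathcal W),
$$
*where $\mathrm{dist}_{\boldsymbol\Sigma}$ is distance in the inner product given by $\boldsymbol\Sigma$. This criterion vanishes only at $\mathcal T_{Y|\mathbf X}$.*

The case $M=2$, $L=1$ is the toy example. Part (b) marks a difference from low-rank matrix recovery. Once two matrices are fitted with common row and column spaces, no bound greater than one on the condition number of the weight excludes spurious minima.

### 3.3 Underfitted dimensions

Proposition 10 of Wang et al. (2022) concerns consistent estimation of a portion of $\mathcal T_{Y|\mathbf X}$, under linearity and constant variance conditions that hold in model (1). It does not specify the working dimensions. The next result shows that the conclusion does not extend to working dimensions below the true ones without separability.

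**Proposition 6.** *Let $M\ge2$ and $p_m\ge3$ for all $m$, and suppose that $\boldsymbol\Sigma$ is not separable. There is a two-class model with $\boldsymbol\Sigma_1=\boldsymbol\Sigma_2=\boldsymbol\Sigma$ in which every global maximizer of $\mathrm F$ at working dimensions $(1,\dots,1)$ intersects $\mathcal T_{Y|\mathbf X}$ only at the origin.*

### 3.4 Characterization

Propositions 2, 3, 4(a) and 6 together answer our question.

**Theorem 1.** *Let $M\ge2$ and $p_m\ge3$ for all $m$. For a positive definite $\boldsymbol\Sigma$, the following statements are equivalent.*

1. *$\boldsymbol\Sigma$ is separable.*
2. *In every model (1) with pooled covariance $\boldsymbol\Sigma$, $\mathrm F$ has no spurious local maximizer at the true dimensions.*
3. *In every two-class model (1) in which one class has covariance $\boldsymbol\Sigma$, $\mathrm F$ has no spurious local maximizer at the true dimensions.*
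4. *In every model (1) with pooled covariance $\boldsymbol\Sigma$, and for all working dimensions $1\le r_m\le d_m$, some global maximizer of $\mathrm F$ is contained in $\mathcal T_{Y|\mathbf X}$.*

## 4 Discussion

FLAD does not need separability to identify the dimension folding subspace. For modes of size at least three, we have shown that separability is exactly what guarantees, across all normal models, a population objective without spurious maxima at the true dimensions. It is also exactly what guarantees that underfitting can be done inside the true subspace. This supports the use of several starting values, and it calls for caution in interpreting a low-dimensional fit as part of the true reduction.

Theorem 1 quantifies over models, and hence over true dimensions. We have not classified the admissible covariances separately for each choice of dimensions. We also have not measured the basins of attraction, and an exact maximization over one mode may leave a basin that a local method cannot.

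Under the envelope covariance structure of Wang et al. (2022), $\boldsymbol\Sigma\mathcal T=\mathcal T$. The numerator of (4) is then a positive multiple of $\det(\mathbf G^T\boldsymbol\Gamma)\ge0$, so $\mathcal T$ is not split. That structure therefore removes the mechanism of Section 3.1. The local maxima of their envelope objective remain to be studied.

## Supplementary Materials

### S1 Proof of Proposition 1

Let $P_k=N(\boldsymbol\mu_k,\boldsymbol\Sigma_k)$ and $P_*=N(\boldsymbol\mu,\boldsymbol\Sigma_{\mathbf X})$. Let $P^{\mathbf G}$ denote the law of $\mathbf G^T(\mathbf X-\boldsymbol\mu)$ under $P$. The formula for the Kullback–Leibler divergence between normal laws gives
$$
\mathrm F(\mathcal W)=\sum_k\pi_k\,\mathrm{KL}(P_k^{\mathbf G}\,\|\,P_*^{\mathbf G}).
$$

(a) By the chain rule, $\mathrm F(V)-\mathrm F(\mathcal W)\ge0$. Equality holds exactly when the conditional law of $\mathbf X$ given $\mathbf G^T\mathbf X$ is the same under every $P_k$ as under $P_*$.

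If the $P_k$ share this conditional law, they share a linear regression and a residual covariance. These are also the regression and residual covariance under $P_*$, which has the first two moments of the mixture. Hence equality holds exactly when $\mathcal W$ is a dimension reduction subspace.

(b) By (2), $\boldsymbol\mu_k-\boldsymbol\mu=\boldsymbol\Sigma_0\boldsymbol\Gamma\boldsymbol\nu_k$ and $\boldsymbol\Sigma_k=\boldsymbol\Sigma_0+\boldsymbol\Sigma_0\boldsymbol\Gamma\mathbf D_k\boldsymbol\Gamma^T\boldsymbol\Sigma_0$ for some $\boldsymbol\nu_k$ and symmetric $\mathbf D_k$. Thus
$$
P_k^{\mathbf G}=N(\mathbf C_{\mathcal W}\boldsymbol\nu_k,\ \mathbf I+\mathbf C_{\mathcal W}\mathbf D_k\mathbf C_{\mathcal W}^T),
$$
and $P_*^{\mathbf G}$ has the same form.

The hypothesis gives $\mathbf C_{\mathcal W}=\mathbf R\mathbf C_{\mathcal W'}$ for a matrix $\mathbf R$ of operator norm at most one. Consider the random map $z\mapsto\mathbf Rz+(\mathbf I-\mathbf R\mathbf R^T)^{1/2}\xi$, where $\xi$ is an independent standard normal vector. It sends each of these laws for $\mathcal W'$ to the corresponding law for $\mathcal W$. The data processing inequality completes the proof. ∎

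### S2 Proof of Proposition 2

Let $\boldsymbol\Sigma_0$ be the separable matrix. After a linear transformation of each mode, we may assume that $\boldsymbol\Sigma_0=\mathbf I$. Then $\mathbf C_{\mathcal W}^T\mathbf C_{\mathcal W}$ represents the restriction to $\mathcal T_{Y|\mathbf X}$ of
$$
\bigotimes_m\mathbf P_{\mathcal T_m}\mathbf P_{\mathcal U_m}\mathbf P_{\mathcal T_m},
$$
where $\mathbf P$ denotes orthogonal projection.

(a) Choose principal vectors in each mode. Then $\mathcal T_m$ has an orthonormal basis $t_1,\dots,t_{d_m}$, and $\mathcal U_m$ has an orthonormal basis consisting of
$$
\cos\alpha_i\,t_i+\sin\alpha_i\,y_i,\qquad i\le d_m,\quad 0\le\alpha_i\le\pi/2,
$$
and $r_m-d_m$ further vectors. The further vectors and the $y_i$ with $\alpha_i>0$ are orthonormal and perpendicular to $\mathcal T_m$.

Replace every $\alpha_i$, in every mode, by $(1-\theta)\alpha_i$. This defines an analytic path $\mathcal W(\theta)$, $0\le\theta\le1$, from $\mathcal W$ to a subspace containing $\mathcal T_{Y|\mathbf X}$. Along it, $\mathbf C^T\mathbf C$ is diagonal with entries that are products of terms $\cos^2\{(1-\theta)\alpha_i\}$.

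By Proposition 1, $\mathrm F\{\mathcal W(\theta)\}$ is nondecreasing and ends at $\mathrm F(V)$. If $\mathcal W$ is a local maximizer, this function is constant near zero. Being analytic, it is constant on $[0,1]$. Hence $\mathrm F(\mathcal W)=\mathrm F(V)$ and $\mathcal W\supseteq\mathcal T_{Y|\mathbf X}$.

(b) Let $\mathcal W$ be a global maximizer. Choose $\mathcal U_m'\subseteq\mathcal T_m$ of dimension $r_m$ containing $\mathbf P_{\mathcal T_m}\mathcal U_m$. Then $\mathbf P_{\mathcal T_m}\mathbf P_{\mathcal U_m}\mathbf P_{\mathcal T_m}\preceq\mathbf P_{\mathcal U_m'}$. By Proposition 1(b), $\bigotimes_m\mathcal U'_m$ is also a global maximizer.

(c) For almost every starting value, the orthonormal bases $\mathbf G_l$ are such that $\mathbf G_l^T$ is injective on $\mathcal T_l$ for every $l$. The update of mode $m$ uses the predictor $\mathbf B^T\mathbf X$, where $\mathbf B=\mathbf G_1\otimes\cdots\otimes\mathbf I_{p_m}\otimes\cdots\otimes\mathbf G_M$.

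Since $\mathbf B^T$ is injective on $V_m\otimes\mathcal T_{-m}$, condition (2) shows that this predictor has central subspace $\mathbf B^T\mathcal S_{Y|\mathbf X}$. The smallest mode-$m$ subspace supporting it is again $\mathcal T_m$. By Proposition 1(a), the update gives $\mathcal U_m=\mathcal T_m$. The injectivity conditions remain true after this update, so the argument applies to each mode in turn. ∎

### S3 Proof of Proposition 3

Take $\boldsymbol\Sigma_0=\boldsymbol\Sigma$, the given matrix, and write $\mathbf C=\mathbf C_{\mathcal W}$, with singular values $\rho_1,\dots,\rho_d\in[0,1]$. In Model A,
$$
2\mathrm F=\log|\mathbf I+\kappa^2\mathbf C\mathbf N_0\mathbf C^T|
$$
for a fixed positive definite $\mathbf N_0$. In Model B, again for a fixed positive definite $\mathbf N_0$,
$$
2\mathrm F=\log|\mathbf I+\pi_2\kappa^2\mathbf C\mathbf N_0\mathbf C^T|-\pi_2\log|\mathbf I+\kappa^2\mathbf C\mathbf N_0\mathbf C^T|.
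$$
In both cases, uniformly in $\mathcal W$ and $\kappa$,
$$
\mathrm F(\mathcal W)=\frac c2\sum_{i=1}^d\log(1+\kappa^2\rho_i^2)+O(1).
$$

Where $\delta=0$, some $\rho_i$ vanishes, so $\mathrm F\le c(d-1)\log\kappa+O(1)$ for $\kappa\ge1$. At any fixed subspace with $\delta<0$, we have $\mathrm F\ge cd\log\kappa-O(1)$. For large $\kappa$, the maximum over the compact set $\{\delta\le0\}$ is therefore attained at a point $\mathcal W_*$ of the open set $\{\delta<0\}$.

This point is a local maximizer. It is spurious because the unique global maximizer has $\delta=1$. Every path from $\mathcal W_*$ to $\mathcal T$ meets $\{\delta=0\}$, which gives the stated drop.

For fixed $\kappa$, the sample objective converges to $\mathrm F$ uniformly, almost surely. Its maximum over $\{\delta\le0\}$ is thus eventually attained where $\delta<0$. ∎

### S4 Proof of Proposition 4

**Part (a).** For a pair of modes $i,j$, let $\mathcal Z_{ij}$ be the set of subspaces $\mathcal T$ of the stated dimensions that are not split. This set is semialgebraic by the Tarski–Seidenberg theorem, so it is null if its interior is empty (Bochnak, Coste & Roy 1998, Chapter 2). We assume that every $\mathcal Z_{ij}$ has an interior point and prove that $\boldsymbol\Sigma$ is separable.

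*Step 1: the function $q(x)=x^T\boldsymbol\Sigma x$ factorizes on product tensors.*

Let $\mathcal T=\mathcal T_i\otimes\mathcal T_j\otimes z$ be an interior point of $\mathcal Z_{ij}$, where $z$ is a product tensor in the other modes. Choose a three-dimensional subspace $R\subseteq V_i$ containing $\mathcal T_i$. Let $\mathbf Q$ be the $6\times6$ Gram matrix of $\boldsymbol\Sigma$ on $R\otimes\mathcal T_j\otimes z$. For linear forms $a,b$ on $R$, define the $2\times2$ matrix
$$
\mathbf B_{ab}=(a^T\otimes\mathbf I_2)\,\mathbf Q^{-1}(b\otimes\mathbf I_2).
$$
By Jacobi's identity for complementary minors,
$$
\delta(\ker a\otimes\mathcal T_j\otimes z,\ \ker b\otimes\mathcal T_j\otimes z)
$$
has the sign of $\det\mathbf B_{ab}$. The changes of basis in $R$ contribute only squared determinants. Hence $\det\mathbf B_{ab}\ge0$ for all $a$, and for all $b$ in a nonempty open set $\mathcal O$ of nonzero forms.

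Fix $b\in\mathcal O$. Every three-dimensional space of $2\times2$ matrices contains a nonzero symmetric matrix of trace zero, and such a matrix has negative determinant. Therefore $a\mapsto\mathbf B_{ab}$ is not injective. Choose $a\neq0$ with $\mathbf B_{ab}=0$. It is independent of $b$, because $\mathbf B_{bb}$ is positive definite.

For a small $s'\ne0$ and every real $s$, the matrix
$$
\mathbf B_{b+sa,\,b+s'a}=\mathbf B_{bb}+ss'\mathbf B_{aa}
$$
has nonnegative determinant. Both matrices on the right are positive definite, so this determinant is a quadratic in $s$ with real roots. The roots must coincide, and so $\mathbf B_{aa}$ is proportional to $\mathbf B_{bb}$. Consequently $\mathbf B_{uu}$ is proportional to $\mathbf B_{bb}$ for every $u$ in the plane spanned by $a$ and $b$.

Any two planes in a three-dimensional space share a nonzero vector. Thus the matrices $\mathbf B_{bb}$, $b\in\mathcal O$, are all proportional. Proportionality is a polynomial condition, so the same holds for all $b$.

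Choose the basis of $\mathcal T_j$ so that every $\mathbf B_{bb}$ is scalar. By polarization, each $\mathbf B_{ab}$ is a linear combination of $\mathbf I_2$ and the rotation $\mathbf J$ through a right angle. Hence $\mathbf Q^{-1}$, and therefore $\mathbf Q$, commutes with $\mathbf I_3\otimes\mathbf J$. The symmetric matrix $(x^T\otimes\mathbf I_2)\mathbf Q(x\otimes\mathbf I_2)$ is then scalar for every $x\in R$. It follows that
$$
q(x\otimes y\otimes z)\,q(x'\otimes y'\otimes z)=q(x\otimes y'\otimes z)\,q(x'\otimes y\otimes z) \tag{7}
$$
for $x,x'\in\mathcal T_i$ and $y,y'\in\mathcal T_j$.

The subspace $\mathcal T$ ranges over an open set, so the polynomial identity (7) holds for all arguments. It also holds for every pair of modes. Hence $q(x_1\otimes\cdots\otimes x_M)=\prod_mq_m(x_m)$ for positive definite quadratic forms $q_m$. After a linear transformation of each mode, we may assume that $q_m(x)=\|x\|^2$.

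*Step 2: reduction to two modes of size three.*

Regard $\Omega=\boldsymbol\Sigma-\mathbf I$ as a bilinear form, and suppose that $\Omega\ne0$. Decompose $\Omega=\sum_S\Omega_S$, where $\Omega_S$ is skew-symmetric in the modes of $S\subseteq\{1,\dots,M\}$ and symmetric in the others. Symmetry of $\Omega$ forces $|S|$ to be even, and Step 1 gives $\Omega_\emptyset=0$. Choose an inclusion-minimal $S$ with $\Omega_S\ne0$, and choose two modes $i,j\in S$.

Let $z,z'$ be product tensors in the remaining modes whose factors agree outside $S$. By skew-symmetry and minimality,
$$
\Omega(\,\cdot\otimes z',\,\cdot\otimes z)=\Omega_S(\,\cdot\otimes z',\,\cdot\otimes z).
$$
For a generic interior point $\mathcal T_i\otimes\mathcal T_j\otimes z$ of $\mathcal Z_{ij}$, we can choose $z'$ so that this form is nonzero on $\mathcal T_i\otimes\mathcal T_j$.

If $|S|>2$, replace $z_l'$ by $z_l+\tau z_l'$ for $l\in S\setminus\{i,j\}$. This multiplies the form by $\tau^{|S|-2}$, and we take $\tau>0$ small. If $|S|=2$, then $z'=z$.

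Choose three-dimensional subspaces $R_i\supset\mathcal T_i$ and $R_j\supset\mathcal T_j$, and orient them. In either case, the form $\boldsymbol\Sigma(\,\cdot\otimes z',\,\cdot\otimes z)$ on $R_i\otimes R_j$ is a positive multiple of a positive definite form
$$
g(u\otimes v,\,t\otimes w)=(u^Tt)(v^Tw)+(u\times t)^T\mathbf H\,(v\times w), \tag{8}
$$
where $\times$ is the cross product and $\mathbf H\ne0$ is a $3\times3$ matrix.

We may move the planes $\mathcal T_i\subset R_i$ and $\mathcal T_j\subset R_j$ slightly while remaining in $\mathcal Z_{ij}$. It is therefore enough to show that, for generic such planes, the determinant of $g$ between some $\mathcal U_i\otimes\mathcal U_j$ and $\mathcal T_i\otimes\mathcal T_j$ is negative. The subspace $\mathcal W=\mathcal U_i\otimes\mathcal U_j\otimes z'$ then gives a contradiction.

*Step 3: a negative determinant.*

Take positively oriented orthonormal bases $(e_1,e_2,e_3)$ of $R_i$ and $(e_1',e_2',e_3')$ of $R_j$, with $e_2\perp\mathcal T_i$ and $e_2'\perp\mathcal T_j$. We are still free to rotate each basis about its second vector. Write $h_{kl}=e_k^T\mathbf He_l'$, and let
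$$
\mathcal U_i=\mathrm{span}(e_1,\,e_2+se_3),\qquad \mathcal U_j=\mathrm{span}(e_1',\,e_2'+s'e_3').
$$
Use the bases $(e_1,e_3)$ and $(e_1',e_3')$ for $\mathcal T_i$ and $\mathcal T_j$. By (8), the required determinant is
$$
\Delta=\det\begin{pmatrix}
1&0&0&h_{22}\\
0&s'&h_{23}-s'h_{22}&-h_{21}\\
0&h_{32}-sh_{22}&s&-h_{12}\\
\omega&sh_{21}-h_{31}&s'h_{12}-h_{13}&ss'+h_{11}
\end{pmatrix}, \tag{9}
$$
where $\omega=h_{33}-sh_{23}-s'h_{32}+ss'h_{22}$.

Suppose first that $\mathbf H^T\mathbf H$ is not scalar. For generic normals, $\mathbf H^Te_2$ is not parallel to $e_2'$. Choose $e_3'$ perpendicular to both vectors. Then $h_{23}=0$ and $h_{21}\ne0$. We next choose $e_3$ so that $h_{13}=0$ and $h_{31}\ne0$.

- If $\mathbf H$ has rank one, then $\mathbf He_3'=0$, so $h_{13}=0$ automatically. For generic $e_2$, the nonzero vector $\mathbf He_1'$ is not parallel to $e_2$. We can thus choose $e_3$ with $h_{31}\ne0$.
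- If $\mathbf H$ has rank at least two, take $e_2'$ generic. Then the form $\mathbf H^T\mathbf H$ is not scalar on $\mathcal T_j$, and the projection of the range of $\mathbf H^T$ onto $\mathcal T_j$ is all of $\mathcal T_j$. For generic $e_2$, the vector $e_3'$ is therefore not a principal direction of that form, so $(\mathbf He_3')^T\mathbf He_1'\ne0$. Since $\mathbf He_3'\perp e_2$, we may take $e_3$ parallel to $\mathbf He_3'$. This gives $h_{13}=0$ and $h_{31}\ne0$.

Setting $s'=0$ in (9) now yields
$$
\Delta=h_{21}\,s\,(sh_{21}-h_{31}),
$$
which is negative for $s$ strictly between $0$ and $h_{31}/h_{21}$.

Suppose next that $\mathbf H^T\mathbf H$ is scalar. Write $\mathbf H=h\mathbf O$, where $\mathbf O$ is a rotation and $h\ne0$. Choose $e_1'\in\mathcal T_j\cap\mathbf O^{-1}\mathcal T_i$ and $e_1=\mathbf Oe_1'$. Then
$$
(h_{kl})=\begin{pmatrix}h&0&0\\0&\alpha&\beta\\0&-\beta&\alpha\end{pmatrix},\qquad\alpha^2+\beta^2=h^2.
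$$
The tensors $e_2\otimes e_2'$ and $e_3\otimes e_3'$ have unit length and inner product $h$ under $g$. Positive definiteness gives $|h|<1$. Formula (9) becomes
$$
\Delta=(\ell+\beta^2)(\ell+h-\alpha^2),\qquad \ell=(1-\alpha^2)ss'+\alpha\beta(s-s').
$$
The two factors differ by $h-h^2\ne0$, and $\ell$ takes every real value. Hence $\Delta<0$ for some $s,s'$.

Both cases give a contradiction. Thus $\Omega=0$ and $\boldsymbol\Sigma$ is separable.

**Part (b).** Fix a basis $\boldsymbol\Gamma$ of $\mathcal T$. Let $\boldsymbol\Pi$ range over $\mathbb R^{d\times p}$, and let $\mathbf G=\bigotimes_m\mathbf G_m$ range over bases with factors of full column rank. The map $(\boldsymbol\Pi,\mathbf G_1,\dots,\mathbf G_M)\mapsto\boldsymbol\Pi\mathbf G$ is a submersion onto $\mathbb R^{d\times d}$.

By the parametric transversality theorem (Guillemin & Pollack 1974, Chapter 2), for almost every $\boldsymbol\Pi$ the map $(\mathbf G_m)\mapsto\boldsymbol\Pi\mathbf G$ is transverse to each manifold of matrices of fixed rank. This property is unchanged when $\boldsymbol\Pi$ is multiplied on the left by an invertible matrix $\mathbf R$. Since $(\mathbf R,\boldsymbol\Sigma)\mapsto\mathbf R\boldsymbol\Gamma^T\boldsymbol\Sigma$ is a submersion, the property holds for $\boldsymbol\Pi=\boldsymbol\Gamma^T\boldsymbol\Sigma$ for almost every $\boldsymbol\Sigma$.

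Let $m$ be as in the statement. Choose $E\subseteq\mathcal T_{-m}$ of dimension $\min(d_m,d/d_m)$. Then $\dim(V_m\otimes E)>d$, so $\boldsymbol\Pi$ annihilates a nonzero $w\in V_m\otimes E$. The mode-$m$ rank of $w$ is at most $d_m$, so $w\in\mathcal U_m\otimes\mathcal T_{-m}$ for some $\mathcal U_m$ of dimension $d_m$. At this subspace, $\boldsymbol\Pi\mathbf G$ is singular, say of corank $k$.

Near this point, $\det(\boldsymbol\Pi\mathbf G)$ is a nonvanishing function times the determinant of a $k\times k$ Schur complement. Transversality says that the Schur complement is a submersion at the point, where it equals zero. Its determinant therefore takes both signs, and so does $\delta$. ∎

### S5 Proof of Proposition 5

The tensors $t_0,\dots,t_L$ are $\boldsymbol\Sigma$-orthonormal. Let $A_{ij}(\mathcal W)$ be the $\boldsymbol\Sigma$-inner product of the $\boldsymbol\Sigma$-orthogonal projections of $t_i$ and $t_j$ onto $\mathcal W$. All other norms and projections in this proof are Euclidean.

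Fix $\mathcal I$, and let $\mathcal I^c=\{1,\dots,L\}\setminus\mathcal I$. Parametrize nearby factors as $(\mathbf I+a_m)\mathcal U_{\mathcal I}$, where $a_m$ maps $\mathcal U_{\mathcal I}$ to its orthogonal complement and vanishes on that complement. Write $O_k$ for a term of order $\|a\|^k$.

For $j\in\mathcal I\cup\{0\}$, the Euclidean squared distance from $t_j$ to $\mathcal W$ is $\sum_m\|a_me_j\|^2+O_3$. With $\lambda=1-\epsilon\sqrt M>1/2$, we obtain
$$
A_{jj}\le1-\lambda\sum_m\|a_me_j\|^2+O_3. \tag{10}
$$
Here $A_{jj}$ has no linear term, since it attains its maximum at $a=0$.

To treat the other entries, let $\tau_j$ and $\gamma_j$ be the images of $t_j$ and $c_j$ under $\bigotimes_m(\mathbf P_{\mathcal U_{\mathcal I}}+a_m^T)$. For $j\in\mathcal I$,
$$
\tau_j=t_j,\qquad\gamma_j=\sum_me_0\otimes\cdots\otimes a_m^Tf_j\otimes\cdots\otimes e_0=O_1.
$$
For $j\in\mathcal I^c$,
$$
\tau_j=\bigotimes_ma_m^Te_j=O_M,\qquad\gamma_j=c_j.
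$$
Then $A_{ij}=b_i^T\mathbf Q^{-1}b_j$, where $b_0=t_0$, $b_j=\tau_j+\epsilon\gamma_j$ for $j\ge1$, and $\mathbf Q$ is the operator on $\mathcal W_{\mathcal I}$ given by
$$
\mathbf Q=\bigotimes_m(\mathbf I+a_m^Ta_m)+\epsilon\sum_{l=1}^L(\tau_l\gamma_l^T+\gamma_l\tau_l^T).
$$
Its linear part is $\mathbf Q_1=\epsilon\sum_{l\in\mathcal I}(t_l\gamma_l^T+\gamma_lt_l^T)$.

Let $j\in\mathcal I^c$. Since $c_j^T\mathbf Q_1c_j=0$, expansion of $\mathbf Q^{-1}$ gives
$$
A_{jj}=M\epsilon^2-\epsilon^2\sum_m\|a_mc_j\|^2+\epsilon^2\|\mathbf Q_1c_j\|^2+2\epsilon(1-M\epsilon^2)\,c_j^T\tau_j+O_3,
$$
where $a_m$ acts on mode $m$. We have $\|a_mc_j\|^2\ge\|a_mf_j\|^2$ and
$$
\|\mathbf Q_1c_j\|^2=\epsilon^2\sum_{l\in\mathcal I}\Big(\sum_mf_l^Ta_mf_j\Big)^2\le M\epsilon^2\sum_m\|a_mf_j\|^2.
$$
If $M\ge3$, then $c_j^T\tau_j=O_3$. If $M=2$, then
$$
c_j^T\tau_j=(e_j^Ta_1f_j)(e_j^Ta_2e_0)+(e_j^Ta_1e_0)(e_j^Ta_2f_j).
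$$
Using $2\epsilon|xy|\le\epsilon^2x^2/2+2y^2$, we find in both cases that $A_{jj}$ has no linear term and
$$
A_{jj}\le M\epsilon^2-\frac{\epsilon^2(1-M\epsilon^2)}2\sum_m\|a_mf_j\|^2+2\sum_m(e_j^Ta_me_0)^2+O_3. \tag{11}
$$

Now $\sum_j(e_j^Ta_me_0)^2\le\|a_me_0\|^2$ and $4\lambda>2$. By (10) and (11), for any weights $w_j\in(0,1]$, the function
$$
4A_{00}+\sum_{j=1}^Lw_jA_{jj} \tag{12}
$$
has zero gradient and negative definite Hessian at $\mathcal W_{\mathcal I}$. Taking $w_j=1$ proves part (b).

For part (a), we first check that $A_{ij}=O_2$ when $i\ne j$. If $j\in\mathcal I$, then $\mathbf Q^{-1}b_j=t_j+O_2$ and $b_i^Tt_j=O_2$. If $i,j\in\mathcal I^c\cup\{0\}$, then up to $O_2$ the vectors $b_i,b_j$ are orthogonal to each other and to every $t_l$ with $l\in\mathcal I$. Hence $\mathbf Q_1$ contributes nothing to first order.

Let $\mathbf A=(A_{ij})$ and $\boldsymbol\Lambda=\mathrm{diag}(2,1,\dots,1)$. In model (6),
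$$
\mathrm F=-\tfrac14\log\det\{\mathbf I-\eta^2(\mathbf A\boldsymbol\Lambda)^2\}.
$$
As $\eta\to0$, the function $4\mathrm F/\eta^2$ converges uniformly, together with its first two derivatives, to
$$
\mathrm{tr}\{(\mathbf A\boldsymbol\Lambda)^2\}=4A_{00}^2+\sum_{j=1}^LA_{jj}^2+O_4.
$$
This limit has zero gradient at $\mathcal W_{\mathcal I}$. Its Hessian there is twice that of (12), with $w_j=1$ for $j\in\mathcal I$ and $w_j=M\epsilon^2$ for $j\in\mathcal I^c$. It is therefore negative definite.

The implicit function theorem gives a nearby local maximizer of $\mathrm F$, with negative definite Hessian, for small $\eta$. The value of the limit at $\mathcal W_{\mathcal I}$ is $4+|\mathcal I|+M^2\epsilon^4(L-|\mathcal I|)$, and its maximum is $4+L$. This gives the stated ratio. ∎

### S6 Proof of Proposition 6

In this proof, orthogonality and distance refer to the inner product $\langle s,t\rangle=s^T\boldsymbol\Sigma t$. We claim that there are a Kronecker subspace $\mathcal T$ of dimensions $(2,\dots,2)$, a mode $m$, a vector $v\in V_m$ and a product tensor $y\in\mathcal T_{-m}$ such that
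$$
\mathbf P_{\mathcal T}(v\otimes y)\notin\mathcal T_m\otimes y. \tag{13}
$$

Suppose not, and fix $m$. For product tensors $y,y'\in V_{-m}$, define the form $G_{yy'}(v,t)=\langle v\otimes y,\,t\otimes y'\rangle$ on $V_m$. Take any plane $\mathcal T_m$, and choose $\mathcal T_{-m}$ containing $y$ and $y'$.

If $G_{yy}(v,\mathcal T_m)=0$, then the failure of (13) forces $\mathbf P_{\mathcal T}(v\otimes y)=0$. Hence $G_{yy'}(v,\mathcal T_m)=0$. Thus $G_{yy}^{-1}G_{yy'}$ preserves every plane in $V_m$. Since $p_m\ge3$, it is scalar.

Fix $y_0\ne0$. The product tensors $y$ with $G_{yy_0}\ne0$ are dense among all product tensors. For each of them, $G_{yy}$ is proportional to $G_{y_0y_0}$. By continuity, every $G_{yy'}$ is a multiple of $G_{y_0y_0}$. So mode $m$ splits off from $\boldsymbol\Sigma$ as a Kronecker factor. This holds for every $m$, which makes $\boldsymbol\Sigma$ separable. The claim follows.

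For nonzero $u\in\mathcal T_m$, let $\mathcal L_u$ be the tangent space at $u\otimes y$ to the set of product tensors in $\mathcal T$. Then
$$
\mathcal L_u\subseteq\mathcal T_m\otimes y+u\otimes\mathcal T_{-m}.
$$
For two independent choices of $u$, the spaces on the right intersect in $\mathcal T_m\otimes y$. By (13), we can therefore choose $u$ with $\mathbf P_{\mathcal T}(v\otimes y)\notin\mathcal L_u$. Equivalently, there is $\rho\in\mathcal T$ such that $\rho\perp\mathcal L_u$ and $\langle\rho,v\otimes y\rangle\ne0$.

Put $\beta=u\otimes y+\eta\rho$. The product tensors in $\mathcal T$ form a closed set that is a smooth manifold near $u\otimes y$. For small $\eta>0$, the tubular neighborhood theorem shows that $u\otimes y$ is the nearest of them to $\beta$.

However, the squared distance from $\beta$ to $(u+\theta v)\otimes y$ has derivative $-2\eta\langle\rho,v\otimes y\rangle\ne0$ at $\theta=0$. Hence every product tensor in $V$ nearest to $\beta$ lies outside $\mathcal T$.

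Take two classes with common covariance $\boldsymbol\Sigma$ and $\boldsymbol\mu_2-\boldsymbol\mu_1=\boldsymbol\Sigma\beta$. Then $\mathcal T_{Y|\mathbf X}\subseteq\mathcal T$. For a line $\mathcal W$,
$$
\mathrm F(\mathcal W)=\tfrac12\log\big[1+\pi_1\pi_2\{\langle\beta,\beta\rangle-\mathrm{dist}^2_{\boldsymbol\Sigma}(\beta,\mathcal W)\}\big].
$$
The global maximizers at working dimensions $(1,\dots,1)$ are thus the lines spanned by the product tensors nearest to $\beta$. Each meets $\mathcal T$ only at the origin. ∎

### S7 Proof of Theorem 1

Statement 1 implies statements 2 and 3 by Proposition 2(a), and statement 4 by Proposition 2(b).

If $\boldsymbol\Sigma$ is not separable, Proposition 4(a) provides a split subspace with $d=4$. By Proposition 3, Model A with five classes violates statement 2, and Model B violates statement 3. Proposition 6 shows that statement 4 fails. ∎
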